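# On the Optimal Accuracy of Inverting Quantized Incomplete Fourier Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of an $s$-sparse vector of $\mathbb R^N$ from $m$ real Fourier coefficients, each rounded separately with step $\Delta$. This is a sparse split feasibility problem whose target set is a box. First, assuming the restricted isometry property and a random dither, we prove that a hard thresholding iteration recovers each fixed vector with high probability with error $O(\Delta s\log(eN/s)/m)$, and that no decoder achieves a smaller order. Second, under the same assumptions, this iteration recovers all sparse vectors of bounded norm simultaneously with error $\Delta\min\{\sqrt{s/m},\,s^{3/2}/m\}$, up to a logarithmic factor. Third, this slower rate is optimal up to logarithms, for every set of $m$ distinct Fourier rows, every dither and every decoder. The worst-case rate $\Delta s/m$ known for Gaussian matrices therefore fails for Fourier matrices, by a factor as large as $\sqrt s$ up to logarithms. We show that it does hold, up to logarithms, for subsampled Gaussian convolutions with $m\ge Cs\log^4N$.

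**Keywords:** split feasibility; $l_0$-norm; incomplete Fourier transform; quantization; fixed-point algorithm; minimax rate

**MSC:** 94A12; 65K10; 90C26; 60E15

## 1. Introduction

A sparse signal can be reconstructed from few of its Fourier coefficients, see [1–3]. Wu and Xu [4] approached this problem through the Moreau envelope of the $l_0$-norm. Moudafi [5] extended their model from an equation $Ky=b$ to an inclusion $Ky\in Q$, with $Q$ closed and convex. Both works study convergence to a local minimizer, which does not determine the distance to the unknown signal. We determine the attainable distance in a basic situation where a set $Q$ is needed: the measurements have been digitized, and $Q$ is the quantization cell that contains them, as in [6].

Suppose that $m$ measurements of an $s$-sparse vector are rounded separately with step $\Delta$. For Gaussian matrices, consistent reconstruction has an error decaying like $s/m$ up to logarithms, simultaneously for all bounded sparse signals [7,8]. Thresholding algorithms were later shown to reach this rate for Gaussian and sub-Gaussian matrices, see [9–11]. Less is known for structured matrices. Xu and Jacques [12] obtained the decay $m^{-1/2}$ for restricted isometries with a random dither, and the bounds of [13,14] for random convolutions decay no faster. To our knowledge, $m^{-1/2}$ is the best rate previously proved for separately rounded random Fourier measurements. Faster rates are available for noise-shaping quantizers, which couple the measurements [15].

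We show that the Fourier problem has two different answers, namely

$$
\Delta\,\frac{s\log(eN/s)}{m}\quad\text{for each signal},\qquad\quad 
\Delta\min\Big\{\sqrt{\frac sm},\ \frac{s^{3/2}}m\Big\}\quad\text{for all bounded signals}. \tag{1}
$$

The first rate is sharp up to absolute constants (Theorems 1 and 3), and the second up to logarithmic factors (Theorems 2 and 4). The upper bounds assume a restricted isometry and a random dither, and one algorithm attains both. The lower bound for all signals holds for any distinct Fourier rows and any dither. In particular, the decay $m^{-1/2}$ cannot be improved in the worst case while $m\le s^2$, apart from logarithms.

The difference from the Gaussian case is that a sparse vector can have a concentrated spectrum. Such a perturbation affects few measurements, and a second sparse vector can move those measurements away from their thresholds. A signal chosen before the dither cannot do this, but proving so requires control of every degree of concentration at once. We use Maurey's sampling method at several scales, an idea from work on restricted isometries [3,16,17]. Here it is combined with an exact decomposition in expectation and with random brackets for the discontinuous quantizer, so that no additional logarithm appears.

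## 2. A Quantized Sparse Regularization Model

Throughout, $2\le m\le N$ and $1\le s\le N/64$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We put $\Sigma_s=\{x\in\mathbb R^N:\|x\|_0\le s\}$ and

$$\|z\|_{[2s]}=\max\{\langle z,v\rangle:\ v\in\Sigma_{2s},\ \|v\|\le1\}.$$

The inequalities of Hoeffding, Bernstein and Dudley, Gaussian concentration, and volumetric covering bounds are used in their standard forms [18].

The *real Fourier matrix* $\mathcal F$ has columns indexed by $j=0,\dots,N-1$. Its rows are the constant $1$, the functions $\sqrt2\cos(2\pi fj/N)$ and $\sqrt2\sin(2\pi fj/N)$ for integers $0<f<N/2$, and $(-1)^j$ when $N$ is even. An *incomplete Fourier matrix* $K$ consists of $m$ distinct rows of $\mathcal F$, so that $KK^*=NI$.

For a general matrix $K\in\mathbb R^{m\times N}$, we consider the conditions

$$|K_{ij}|\le\sqrt2\quad\text{for all }i,j, \tag{B}$$

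$$\tfrac78\|v\|^2\le \tfrac1m\|Kv\|^2\le\tfrac98\|v\|^2\quad\text{for all }v\in\Sigma_{4s}. \tag{R}$$

Every incomplete Fourier matrix satisfies (B). It satisfies the restricted isometry property (R) with high probability if $m\ge Cs\log^4N$ rows are selected at random [3].

Given a step $\Delta>0$ and a *dither* $\tau\in\mathbb R^m$, the quantizer is

$$q(z)_i=\Delta\lfloor (z_i+\tau_i)/\Delta\rfloor .$$

The *thresholds* of row $i$ are the points of $\Delta\mathbb Z-\tau_i$. The dither is called *random* if its entries are independent and uniform on $[0,\Delta)$. A decoder knows $K,\tau,\Delta,s$ and the data $b=q(Kx)$. These data place $Kx$ in the box $Q=\prod_iQ_i$, where $Q_i=[b_i-\tau_i,\,b_i-\tau_i+\Delta]$. We are thus led to the problem

$$\text{find } y\in\Sigma_s\text{ such that }Ky\in Q. \tag{2}$$

The associated regularization model of [5] minimizes

$$H(y)=\tfrac12\|(I-P_Q)Ky\|^2+\gamma\min_{z\in\mathbb R^N}\Big(\|z\|_0+\frac1{2\lambda}\|y-z\|^2\Big),\qquad \lambda,\gamma>0. \tag{3}$$

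We need two elementary tools. Put $\psi(z)=e^{|z|}-1-|z|$.

**Lemma 1.** *Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,1)$, let $a,a',w\in\mathbb R^m$, and put*

$$X_i=\lfloor a_i'+\theta_i\rfloor-\lfloor a_i+\theta_i\rfloor-(a_i'-a_i).$$

*Then $|X_i|\le1$, $\mathbb EX_i=0$ and $\mathbb EX_i^2\le|a_i'-a_i|$. For every $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$\sum_iX_iw_i\le\sum_i|a_i'-a_i|\,\psi(w_i)+\ell .$$

**Proof.** Up to sign, $X_i$ is a centered Bernoulli variable whose parameter is the fractional part of $|a_i'-a_i|$. This gives the first assertions, and also $\mathbb Ee^{w_iX_i}\le\exp(|a_i'-a_i|\psi(w_i))$. Independence and Markov's inequality complete the proof. □

The second tool is Maurey's method. Let $\|v\|_1\le\Lambda$. Consider the random vector equal to $\Lambda\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\Lambda$, and to $0$ with the remaining probability. An average $\tilde v$ of $n$ independent copies is called a *$(\Lambda,n)$-sample* of $v$.

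**Lemma 2.** *Assume (B). A $(\Lambda,n)$-sample is $n$-sparse and satisfies*

$$\mathbb E\tilde v=v,\qquad \mathbb E\|\tilde v\|^2\le\|v\|^2+\Lambda^2/n,\qquad \|K\tilde v\|_\infty\le\sqrt2\Lambda .$$

*For each $i$ and $z>0$,*

$$\mathbb E\,(K(\tilde v-v))_i^2\le\frac{2\Lambda^2}n,\qquad \mathbb P\big(|(K(\tilde v-v))_i|>z\big)\le2e^{-nz^2/(4\Lambda^2)} .$$

*Its values lie in a set that does not depend on $v$ and has at most $(e+2eN/n)^n$ elements.*

**Proof.** The moment bounds follow from independence, and the tail bound is Hoeffding's inequality. A sample is determined by a multiset of $n$ among $2N+1$ vectors, and there are $\binom{2N+n}{n}\le(e+2eN/n)^n$ such multisets. □

## 3. A Fixed Point Approach

Let $P_s$ keep $s$ entries of largest modulus and set the others to zero. We consider the iteration

$$y_0=0,\qquad y_{k+1}=P_s\big(y_k-G(y_k)\big),\qquad G(y)=\tfrac1mK^*\big(q(Ky)-b\big). \tag{4}$$

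This is the quantized iterative hard thresholding of [19], with a dither as in [11]. For a Fourier matrix, each step requires two fast Fourier transforms.

Iteration (4) differs in two ways from the forward–backward scheme of [5]. First, away from the thresholds, $q(Ky)-b$ is the residual $(I-P_Q)Ky$ with each entry rounded away from zero to a multiple of $\Delta$. Second, $P_s(z)$ is a value of $\operatorname{prox}_{\lambda\|\cdot\|_0}(z)$ in which $\sqrt{2\lambda}$ is adapted to the $s$-th largest modulus in $z$.

Our analysis passes through the inequality

$$\|G(x+u)-u\|_{[2s]}\le\tfrac14\|u\|+\varepsilon\qquad\text{for all }u\in\Sigma_{2s}. \tag{5}$$

It is a form of the restricted approximate invertibility condition of [9–11], and the first assertion below is the usual consequence of that condition.

**Proposition 1.** *Assume (R), and suppose that (5) holds for some $x\in\Sigma_s$ and $\varepsilon>0$.*

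1. *The iterates (4) satisfy $\|y_k-x\|\le2^{-k}\|x\|+4\varepsilon$ for all $k$.*
2. *If $b=q(Kx)$, every solution $y$ of (2) satisfies $\|y-x\|\le\frac43\varepsilon$.*
3. *If $b=q(Kx)$ and $\sqrt{2s/m}\,(\sqrt\gamma+\|K\|\sqrt\lambda)\le\min\{\varepsilon,\varepsilon^2/\Delta\}$, every global minimizer $\bar y$ of (3) satisfies $\|\bar y-x\|\le7\varepsilon$.*

**Proof.** Put $z=y_k-G(y_k)$, and let $S$ be the union of the supports of $x$ and $y_{k+1}$. Since $y_{k+1}$ is a best $s$-sparse approximation of the restriction $z_S$,

$$\|y_{k+1}-x\|\le2\|z_S-x\|\le2\|z-x\|_{[2s]}\le\tfrac12\|y_k-x\|+2\varepsilon .$$

This proves the first assertion.

If $y$ solves (2), then $G(x+t(y-x))=0$ for $0\le t<1$. Apply (5) and let $t\to1$ to obtain the second.

For the third, let $\bar x$ attain the inner minimum in (3) at $\bar y$. From $H(\bar y)\le H(x)\le\gamma s$, we get

$$\bar x\in\Sigma_s,\qquad \|\bar x-\bar y\|\le\sqrt{2\lambda s},\qquad \operatorname{dist}(K\bar y,Q)\le\sqrt{2\gamma s}.$$

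Hence the numbers $\delta_i=\operatorname{dist}((K\bar x)_i,Q_i)$ have root mean square at most $\min\{\varepsilon,\varepsilon^2/\Delta\}$. Put $u=(\bar x-x)/2$. If $q(K(x+u))_i\ne b_i$, then the midpoint $(K(x+u))_i$ has already reached an end of $Q_i$, so $\delta_i\ge|(Ku)_i|$. Therefore

$$\tfrac34\|u\|^2-\varepsilon\|u\|\le\langle G(x+u),u\rangle\le\frac1m\sum_i(\delta_i+\Delta)\delta_i\le2\varepsilon^2,$$

and $\|\bar x-x\|=2\|u\|\le5\varepsilon$. Finally, (R) gives $\|K\|\ge\sqrt m/2$, so that $\sqrt{2\lambda s}\le2\varepsilon$. □

## 4. Convergence Analysis

We now establish (5), first for one signal and then for all signals. By scaling, we take $\Delta=1$ in all remaining proofs. The following estimate is the main step.

**Lemma 3.** *Assume (B). Fix $\nu\in\mathbb R^m$, an integer $1\le p\le N$, a number $\kappa\ge1$, and*

$$r\ge C_0\,\kappa\, p\log(eN/p)/m,$$

*where $C_0$ is a sufficiently large absolute constant. Let $\xi(z)_i=\xi_i(z_i)=\lfloor z_i+\theta_i\rfloor$, with $\theta_i$ independent and uniform on $[0,1)$. With probability at least $1-(eN)^{-\kappa}$,*

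$$\langle\xi(U)-U,\,V\rangle\le rm/64 \tag{6}$$

*for all $U=Ku-\nu$ and $V=Kv$ such that*

$$\|u\|_1\le r\sqrt p,\qquad\|U\|\le r\sqrt m,\qquad\|v\|_1\le\sqrt p,\qquad\|V\|\le\sqrt m .$$

**Proof.** Let $\eta\in(0,1/2]$ be an absolute constant, to be fixed at the end. The constants $C$ in this proof do not depend on $\eta$. Let $J$ be the least integer with $2^J\ge\sqrt{2p}$. For $0\le j\le J$, put

$$t_j=2^j,\qquad\alpha_j=\eta t_j^{-1/8},\qquad\sigma_j=\alpha_jt_j,\qquad n_j=\lceil4p/\sigma_j^2\rceil,\qquad\ell_j=\alpha_j^2rm/t_j .$$

Since $\sigma_j\le\sqrt{2p}$, we have

$$p/t_j^2\le n_j\le8\eta^{-2}p\,t_j^{-7/4},\qquad n_j\le n_{j-1}\le4n_j\quad(j\ge1). \tag{7}$$

We write $\tilde{\mathbb E}$ for expectation over auxiliary samples, with $\theta$ held fixed.

*Step 1: decomposition of $V$.* Let $\tilde v^j$ be a $(\sqrt p,n_j)$-sample of $v$. Let $S_t(z)=\operatorname{sign}(z)(|z|-t)_+$, acting entrywise, and define

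$$W^0=K\tilde v^0-S_1(K\tilde v^0),\qquad W^j=S_{t_{j-1}}(K\tilde v^{j-1})-S_{t_j}(K\tilde v^j)\quad(1\le j\le J).$$

By Lemma 2, $S_{t_J}(K\tilde v^J)=0$. The sum of the $W^j$ is thus $K\tilde v^0$, and

$$V=\sum_{j=0}^J\tilde{\mathbb E}\,W^j. \tag{8}$$

We claim that $\chi^j_i=\tilde{\mathbb E}\,(e^{|W^j_i|/t_j}-1)$ satisfies

$$\max_i\chi_i^j\le C,\qquad\sum_i\chi_i^j\le Cm/t_j^2. \tag{9}$$

For $j=0$, this follows from $|W^0_i|\le1$. For $j\ge1$, put

$$Z=|(K\tilde v^{j-1})_i-V_i|+|(K\tilde v^j)_i-V_i| .$$

Then $|W_i^j|\le t_j+Z$. By Lemma 2, the event $Z>z$ has probability at most $4e^{-z^2/(4\sigma_j^2)}$. Since $\sigma_j\le t_j$, it follows that $\tilde{\mathbb E}e^{2|W_i^j|/t_j}\le C$, which gives the first bound in (9).

If $|V_i|\le t_j/4$, then $W_i^j=0$ unless $Z>t_j/4$. That event has probability at most $4\exp(-t_j^{1/4}/64)\le Ct_j^{-4}$, so the Cauchy–Schwarz inequality gives $\chi_i^j\le Ct_j^{-2}$. There are at most $16m/t_j^2$ other indices. This proves (9).

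*Step 2: a finite family of inequalities.* Fix a level $j$, and omit it from the notation where possible. Let $\tilde u,\tilde u'$ be $(r\sqrt p,n_j)$-samples of $u$, independent of each other and of the samples of $v$. Define

$$\tilde U=K\tilde u-\nu,\qquad \tilde U'=K\tilde u'-\nu,\qquad d_i=|\tilde U_i-\tilde U_i'|+r\sigma,$$

$$B_i=\xi_i(\tilde U_i+d_i)-\xi_i(\tilde U_i-d_i)\ge0 .$$

For any fixed values of the samples, Lemma 1 shows that

$$\sum_i\big(\xi_i(\tilde U_i)-\tilde U_i\big)W_i\le\frac t\alpha\Big(\sum_i|\tilde U_i|\,\psi(\alpha W_i/t)+\ell\Big), \tag{10}$$

$$\sum_i(B_i-2d_i)|W_i|\le\frac t\alpha\Big(\sum_i2d_i\,\psi(\alpha W_i/t)+\ell\Big) \tag{11}$$

both hold with probability at least $1-2e^{-\ell}$ over $\theta$.

These inequalities involve only $\tilde u,\tilde u',\tilde v^j$ and, if $j\ge1$, $\tilde v^{j-1}$. By Lemma 2 and (7), the logarithm of the number of possible values of these samples, over all $u$ and $v$, is at most

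$$7n_j\log(3eNt_j^2/p)\le C\eta^{-2}t_j^{-5/4}\,p\log(eN/p).$$

Since $\ell_j=\eta^2t_j^{-5/4}rm$, this is at most $\ell_j/2$ when $C_0$ is large in terms of $\eta$. Hence (10) and (11) hold at all levels and for all sample values, outside an event of probability at most $\sum_j2e^{-\ell_j/2}$.

Now $\ell_{j-1}\ge2\ell_j$. Moreover, $t_J\le2\sqrt{2p}$ and $p^{3/8}\log(eN/p)\ge\frac38\log(eN)$, so $\ell_J\ge c\eta^2C_0\kappa\log(eN)$. The exceptional probability is therefore at most $(eN)^{-\kappa}$ for large $C_0$. We fix $\theta$ outside the exceptional event.

*Step 3: averaging.* Let $u,v$ be admissible. By Lemma 2, $\tilde U_i$ and $\tilde U'_i$ have mean $U_i$ and variance at most $r^2\sigma^2/2$. Consequently,

$$\tilde{\mathbb E}|\tilde U_i|\le|U_i|+r\sigma,\qquad\tilde{\mathbb E}d_i\le2r\sigma .$$

Also, $|\tilde U_i'-U_i|\le r\sigma$ with probability at least $1/2$. In that case both $U_i$ and $\tilde U_i$ belong to $[\tilde U_i-d_i,\tilde U_i+d_i]$. Since $\xi_i$ is nondecreasing,

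$$|\xi_i(U_i)-\xi_i(\tilde U_i)|\le2\,\tilde{\mathbb E}\,[B_i\mid\tilde u].$$

The vector $W$ is independent of $(\tilde u,\tilde u')$, so

$$\langle\xi(U)-U,\tilde{\mathbb E}W\rangle\le\tilde{\mathbb E}\langle\xi(\tilde U)-\tilde U,W\rangle+2\,\tilde{\mathbb E}\sum_iB_i|W_i| .$$

We insert (10) and (11), and use $\tilde{\mathbb E}|W_i|\le t\chi_i$ and $\tilde{\mathbb E}\psi(\alpha W_i/t)\le\alpha^2\chi_i$. This yields

$$\langle\xi(U)-U,\tilde{\mathbb E}W\rangle\le\alpha t\sum_i|U_i|\chi_i+Cr\sigma t\sum_i\chi_i+\frac{3t\ell}\alpha .$$

By (9), $\sum_i|U_i|\chi_i\le\|U\|\,\|\chi\|\le Crm/t$. Each of the three terms is therefore at most $C\alpha rm$. Summing over the levels and using (8), we obtain

$$\langle\xi(U)-U,V\rangle\le C\eta\, rm\sum_{j\ge0}2^{-j/8}.$$

A sufficiently small $\eta$ gives (6). □

We can now prove the first rate in (1). We allow a perturbation $\nu$, which may represent measurement noise or the contribution of a nonsparse tail.

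**Theorem 1.** *Assume (B) and (R). Fix $x\in\Sigma_s$, $\nu\in\mathbb R^m$ and $\kappa\ge1$. Then draw a random dither and put $b=q(Kx+\nu)$. With probability at least $1-N^{-\kappa}$, inequality (5) holds with*

$$\varepsilon=C\kappa\,\Delta\,\frac{s\log(eN/s)}m+\frac{2\|\nu\|}{\sqrt m}.$$

*On this event, the iterates (4) satisfy $\|y_k-x\|\le2^{-k}\|x\|+4\varepsilon$ for all $k$.*

**Proof.** Let $\theta_i$ be the fractional part of $(Kx+\nu)_i+\tau_i$. These variables are independent and uniform. With $U=Ku-\nu$, we have $q(K(x+u))-b=\xi(U)$, and hence

$$G(x+u)-u=\big(\tfrac1mK^*K-I\big)u-\tfrac1mK^*\nu+\tfrac1mK^*\big(\xi(U)-U\big). \tag{12}$$

For $u\in\Sigma_{2s}$, condition (R) bounds the $\|\cdot\|_{[2s]}$-norms of the first two terms by $\|u\|/8$ and $\sqrt{9/8}\,\|\nu\|/\sqrt m$.

Put $p=2s$ and $r_0=C_0\kappa p\log(eN/p)/m$. Apply Lemma 3 with the parameters $2^lr_0$ and $2^l\kappa$, for every integer $l\ge0$. The total failure probability is at most $N^{-\kappa}$.

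Given $u\in\Sigma_{2s}$, choose the least $r=2^lr_0$ with $r\ge2\|u\|+\|\nu\|/\sqrt m$. Then $u$ is admissible in Lemma 3, and so is $v/2$ for every $v\in\Sigma_{2s}$ with $\|v\|\le1$. The last term of (12) therefore has $\|\cdot\|_{[2s]}$-norm at most

$$\frac r{32}\le\frac{r_0}{32}+\frac{\|u\|}8+\frac{\|\nu\|}{16\sqrt m}.$$

This proves (5), and Proposition 1 gives the last assertion. □

Lemma 3 also applies to a convex decoder, the consistent basis pursuit studied in [20] for sub-Gaussian matrices.

**Corollary 1.** *Under the assumptions of Theorem 1 with $\nu=0$, with probability at least $1-N^{-\kappa}$, every minimizer $\hat y$ of $\|y\|_1$ subject to $Ky\in Q$ satisfies*

$$\|\hat y-x\|\le C\kappa\Delta s\log(eN/s)/m .$$

**Proof.** Put $u=\hat y-x$ and let $S$ be the support of $x$. Minimality gives $\|u_{S^c}\|_1\le\|u_S\|_1$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $s$, in order of decreasing $|u_j|$, and put $w=u_{S\cup S_1}$. Then

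$$\sum_{l\ge2}\|u_{S_l}\|\le\|u_{S^c}\|_1/\sqrt s\le\|w\| .$$

By (R), $\frac1m\langle Ku,Kw\rangle\ge\frac34\|w\|^2$, whence $\|w\|\le\sqrt{2/m}\,\|Ku\|$. It follows that

$$\|u\|\le\sqrt{8/m}\,\|Ku\|,\qquad\|u\|_1\le\sqrt{8s/m}\,\|Ku\| .$$

Apply Lemma 3 with $p=8s$, $r=C_0\kappa p\log(eN/p)/m$ and $\theta$ as in the preceding proof. If $\|Ku\|>r\sqrt m$, choose $t<1$ with $\|K(tu)\|=r\sqrt m$. Then $\xi(K(tu))=0$, and (6) for the pair $tu$, $v=-tu/r$ reads $rm\le rm/64$. This is impossible, so $\|u\|\le\sqrt8\,r$. □

We turn to guarantees that hold for all signals. They depend on how much of a sparse vector a few rows can capture. For an integer $n\ge1$, put

$$\rho_n=\frac1m\max\Big\{\sum_{i\in I}|(Kv)_i|:\ |I|\le n,\ v\in\Sigma_{2s},\ \|v\|\le1\Big\}.$$

**Theorem 2.** *Assume (R). Let $R\ge\Delta$ and $n=\lceil s\log(eNR/\Delta)\rceil$, and let the dither be random. With probability at least $1-e^{-n}$, inequality (5) holds with $\varepsilon=C\Delta\rho_n$ simultaneously for all $x\in\Sigma_s$ with $\|x\|\le R$ and $b=q(Kx)$. If (B) also holds, then on this event, for all such $x$ and all $k$,*

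$$\|y_k-x\|\le2^{-k}R+C\Delta\log\Big(\frac{eNR}\Delta\Big)\min\Big\{\sqrt{\frac sm},\frac{s^{3/2}}m\Big\}. \tag{13}$$

**Proof.** Put $E(y)=q(Ky)-Ky$. By (R), it suffices to show that

$$\big\|\tfrac1mK^*(E(x+u)-E(x))\big\|_{[2s]}\le\tfrac18\|u\|+C\rho_n\qquad(u\in\Sigma_{2s}). \tag{14}$$

The entries of $E(x+u)-E(x)$ have modulus at most $1$, so the left side is at most $\sqrt{9/8}$. We may thus assume $\|u\|\le9R$. Then $x$ and $x+u$ belong to $T=\{y\in\Sigma_{3s}:\|y\|\le10R\}$.

On each support of size $3s$, take a $1/(2m^2)$-net of the ball of radius $10R$, and let $\mathcal N$ be the union of these nets. On each support of size $2s$, take a $1/2$-net of the unit ball, and let $\mathcal V$ be the union. Both sets have at most $e^{Cn}$ elements, and $\|z\|_{[2s]}\le2\max_{v\in\mathcal V}\langle z,v\rangle$.

Fix $x',y'\in\mathcal N$ and $v\in\mathcal V$, and consider $\langle E(y')-E(x'),Kv\rangle$. The $\min\{n,m\}$ largest entries of $Kv$ contribute at most $m\rho_n$. The other entries have modulus at most $m\rho_n/n$. By Lemma 1 and (R), their contribution is a sum of independent centered variables with total variance at most

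$$\frac{m\rho_n}n\,\|K(y'-x')\|\,\|Kv\|\le\frac{4m^2\rho_n}n\,\|y'-x'\| .$$

Bernstein's inequality and a union bound show that, with probability at least $1-e^{-n}/2$, all such triples satisfy

$$\tfrac1m|\langle E(y')-E(x'),Kv\rangle|\le C\sqrt{\rho_n\|y'-x'\|}+C\rho_n. \tag{15}$$

For $y'\in\mathcal N$, the number of entries of $Ky'$ within $1/m$ of a threshold is binomial with mean at most $2$. With probability at least $1-e^{-n}/2$, all these numbers are at most $Cn$.

Every $y\in T$ has a net point $y'$ with $\|y-y'\|\le1/(2m^2)$ and $\|K(y-y')\|\le m^{-3/2}$. Thus $q(Ky)-q(Ky')$ has at most $Cn$ nonzero entries, each equal to $\pm1$. Consequently,

$$\tfrac1m|\langle E(y)-E(y'),Kv\rangle|\le C\rho_n+2/m^2 .$$

Condition (R), applied to one column, gives $\rho_n\ge1/(2m)$. Together with (15), these bounds show that the left side of (14) is at most $C\sqrt{\rho_n\|u\|}+C\rho_n$. This implies (14).

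Finally, (R) gives $\rho_n\le2\sqrt{n/m}$, and (B) gives $\rho_n\le2n\sqrt s/m$. Proposition 1 now yields (13). □

For random convolutions, $\rho_n$ is much smaller, and the Gaussian rate is restored.

**Corollary 2.** *Let $K$ consist of $m\ge Cs\log^4N$ prescribed rows of the circulant matrix generated by a standard Gaussian vector $g\in\mathbb R^N$. Let $R\ge\Delta$, and use an independent random dither. With probability at least $1-3/N$, for all $x\in\Sigma_s$ with $\|x\|\le R$, the iterates (4) with $b=q(Kx)$ satisfy*

$$\|y_k-x\|\le2^{-k}R+C\Delta\,\frac sm\log\Big(\frac{eNR}\Delta\Big)\log^2N .$$

**Proof.** For this number of rows, (R) holds with probability at least $1-1/N$ by [21]. Let $n$ be as in Theorem 2, put $p=\min\{n,N\}\ge2s$, and let $T$ be the set of $p$-sparse vectors of norm at most $1$. Then

$$m\rho_n\le\sqrt p\,\sup_{v,w\in T}\langle g*v,w\rangle .$$

We bound this Gaussian process by the covering argument of [3]. Write $\hat v(f)=\sum_jv_je^{-2\pi\mathrm ifj/N}$. The $L^2$-increments of the process are at most $\|\hat v-\hat v'\|_\infty+\|\hat w-\hat w'\|_\infty$, and its variances are at most $p$.

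In the norm $\|\hat v\|_\infty$, the set $T$ has diameter at most $2\sqrt p$. For $t\le1$, the logarithm of its covering number at scale $t$ is at most $p\log(3N\sqrt p/t)$, by the volumetric bound. For $1\le t\le2\sqrt p$, it is at most $Cp\,t^{-2}\log^2N$, by Lemma 2 applied to $\mathcal F$.

Dudley's inequality and Gaussian concentration now bound the supremum by $C\sqrt p\log^2N$, with probability at least $1-1/N$. Hence $\rho_n\le Cn\log^2N/m$. Theorem 2 and Proposition 1 complete the proof. □

## 5. Optimality of the Rates

We first show that the rate of Theorem 1, including its logarithm, cannot be improved.

**Theorem 3.** *Assume (B), and let the dither be random. For every decoder $\hat x$, there is an $x\in\Sigma_s$ with $\|x\|\le\Delta$ such that, for the data $b=q(Kx)$,*

$$\|\hat x-x\|\ge c\,\Delta\min\Big\{1,\frac{s\log(eN/s)}m\Big\}$$

*with probability at least $1/2$.*

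**Proof.** Put $D=\lfloor N/s\rfloor\ge64$ and $r=\min\{1,s\log D/(60m)\}$. Take $s$ disjoint blocks of $D$ coordinates. Form a random vector $x$ by placing one entry $\pm r/\sqrt s$ in each block, with independent uniform positions and signs. Each $(Kx)_i$ is symmetric, and Hoeffding's inequality gives $\mathbb P((Kx)_i\ge z)\le e^{-z^2/(4r^2)}$ for $z\ge0$.

For a given $\tau_i$, let $\pi_l$ be the probability that $b_i=l$. We have $\pi_l\log(1/\pi_l)\le\sqrt{\pi_l}$ and $\pi_0\log(1/\pi_0)\le1-\pi_0$. The entropy of $b_i$ is therefore at most $2\sum_{l\ne0}\sqrt{\pi_l}$.

For $l\ge1$, the event $b_i=l$ implies $(Kx)_i\ge l-\tau_i$, and the event $b_i=-l$ implies $-(Kx)_i\ge l-1+\tau_i$. Averaging over $\tau_i$, the conditional entropy is at most

$$4\int_0^\infty e^{-z^2/(8r^2)}\,dz\le11r .$$

Thus the mutual information $\mathcal I$ between $x$ and $(b,\tau)$ is at most $11mr$.

Two possible values of $x$ in a ball of radius $r/4$ agree on at least $7s/8$ blocks. Every such ball therefore has probability at most $\beta=2^s(2D)^{-7s/8}\le D^{-3s/4}$. Fano's inequality for approximate recovery (see [22]) gives

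$$\mathbb P\big(\|\hat x-x\|\le r/4\big)\le\frac{\mathcal I+\log2}{\log(1/\beta)}\le\frac{11mr+\log2}{\frac34s\log D}\le\frac12 .$$

The same bound holds conditionally on at least one value of $x$. □

Condition (R) forces $m\ge cs\log(eN/s)$, see [18]. Hence Theorems 1 and 3 match up to absolute constants when $\nu=0$ and $\kappa=1$.

We now turn to the worst case. The next lemma shows that a sparse vector can keep many measurements away from arbitrary thresholds. Put $L=\lceil\log_2(2m)\rceil$.

**Lemma 4.** *Assume (B), $KK^*=NI$ and $s\ge8L$. Let $t_1,\dots,t_m\in\mathbb R$. Let $A\subset\{1,\dots,m\}$ and $0<h\le1/20$ satisfy $h|A|\le c_0s/L^2$, where $c_0$ is a sufficiently small absolute constant. Then there is an $x$ with $\|x\|_0\le s/2$, $\|x\|\le1/4$ and $\|Kx\|_\infty\le3/8$ such that*

$$|(Kx)_i-t_i|\ge h\quad(i\in A),\qquad\quad|(Kx)_i-t_i|\ge\frac h{7Lm}\quad(1\le i\le m).$$

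**Proof.** Each row has mean square $1$. By (B), at least a third of its entries have modulus at least $1/2$. Since $m(2/3)^{2L}<1$, a greedy choice gives a set $S$ of at most $2L$ columns containing such an entry of every row.

Let $g$ be supported on $S$, with independent entries uniform on $[-1/(3L),1/(3L)]$. Then $\|g\|\le1$ and $\|Kg\|_\infty\le1$, and each $(Kg)_i$ has a density bounded by $3L$. Hence some value $x_0$ of $g/8$ has the property that

$$A_0=\{i\in A:\ |(Kx_0)_i-t_i|\le3h\}$$

contains at most $144Lh|A|$ indices. Put $n=\lfloor s/4\rfloor$. For small $c_0$, we have $|A_0|\le n/(72L)$.

For $i\in A_0$, let $z_i=\pm3h$, with the sign that moves $(Kx_0)_i$ away from $t_i$. Let $z_i=0$ otherwise. Then $|(Kx_0)_i+z_i-t_i|\ge3h$ on $A$. The vector $w=K^*z/N$ satisfies

$$Kw=z,\qquad\|w\|=\|z\|/\sqrt N,\qquad\|w\|_1\le\|z\|=3h\sqrt{|A_0|}.$$

If $A_0$ is empty, put $\tilde w=0$. Otherwise, take a $(\|z\|,n)$-sample $\tilde w$ of $w$. By Lemma 2,

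$$\mathbb P\big(\|K\tilde w-z\|_\infty>h\big)\le2me^{-2L}\le\tfrac14,\qquad\mathbb E\|\tilde w\|^2\le\frac{18h^2|A_0|}n\le\frac{h^2}4 .$$

We can thus fix an $n$-sparse $\tilde w$ with $\|K\tilde w-z\|_\infty\le h$ and $\|\tilde w\|\le h$.

Finally, let $x=x_0+\tilde w+hg'$, where $g'$ is a new copy of $g$. The margin on $A$ is at least $h$. The probability that some row has margin below $h/(7Lm)$ is at most

$$m\cdot\frac{2h}{7Lm}\cdot\frac{3L}h<1 .$$

We choose $g'$ outside this event. Then $\|x\|_0\le2L+n\le s/2$, $\|x\|\le1/8+2h$ and $\|Kx\|_\infty\le1/8+5h$, as required. □

**Theorem 4.** *Let $K$ be any incomplete Fourier matrix with $m\ge s$ rows, and let $\tau$ be any dither. There exist $x,x'\in\Sigma_s$ such that*

$$\|x\|,\|x'\|\le\Delta,\qquad\|Kx\|_\infty,\|Kx'\|_\infty<\Delta/2,\qquad q(Kx)=q(Kx'),$$

*and*

$$\|x-x'\|\ge\frac{c\,\Delta}{\log^3(2m)}\min\Big\{\sqrt{\frac sm},\frac{s^{3/2}}m\Big\}. \tag{16}$$

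*Every decoder therefore has an error of at least half this amount on one of the two signals.*

**Proof.** Let $t_i$ be the unique threshold of row $i$ in $[-1/2,1/2)$.

Suppose first that $s<8L$. The thresholds divide the segment $\{ae_0:0\le a\le1/3\}$ into at most $m+1$ intervals. Two of its points at distance at least $c/m$ thus have the same data. This implies (16), because $s^{3/2}/L^3\le C$.

Suppose now that $s\ge8L$, and put

$$M=\min\{\lceil m/s\rceil,\ \lfloor s/(6L)\rfloor\}.$$

Let $\phi$ be the $3L$-fold convolution of the uniform probability on $\{0,\dots,M-1\}$. It has at most $3LM\le s/2$ nonzero entries and total mass $1$, so $\|\phi\|^2\ge1/(3LM)$. The function

$$\Phi(\omega)=\sum_j\phi_je^{2\pi\mathrm ij\omega}=\Big(\frac1M\sum_{j=0}^{M-1}e^{2\pi\mathrm ij\omega}\Big)^{3L}$$

has modulus at most $1$ everywhere, and at most $2^{-3L}$ when $\operatorname{dist}(\omega,\mathbb Z)>1/M$.

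Let $f_i$ be the frequency of row $i$. For $\omega\in[0,1)$, let $A$ be the set of rows for which one of the numbers $f_i/N\pm\omega$ is within $1/M$ of an integer. By averaging, we can fix $\omega$ with $|A|\le4m/M$.

One of the two vectors $(\phi_j\cos2\pi j\omega)_j$ and $(\phi_j\sin2\pi j\omega)_j$, which we call $u$, satisfies $(6LM)^{-1/2}\le\|u\|\le1$. For either choice,

$$|(Ku)_i|\le\tfrac1{\sqrt2}\big(|\Phi(f_i/N+\omega)|+|\Phi(f_i/N-\omega)|\big).$$

Thus $|(Ku)_i|\le\sqrt2$ on $A$, and $|(Ku)_i|\le\sqrt2\cdot2^{-3L}$ outside $A$.

Put $h=c_1sM/(mL^2)$, with $c_1=\min\{c_0/4,1/40\}$. Since $M\le2m/s$, we have $h\le1/20$ and $h|A|\le c_0s/L^2$. Let $x$ be given by Lemma 4, and put $x'=x+hu/2$. Both vectors are $s$-sparse and satisfy the stated norm bounds.

In passing from $x$ to $x'$, a measurement in $A$ moves by less than $h$. Any other measurement moves by less than $h\,2^{-3L}\le h/(8m^3)<h/(7Lm)$. No threshold is crossed, so $q(Kx)=q(Kx')$. Finally,

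$$\|x-x'\|\ge\frac h{2\sqrt{6LM}}\ge\frac{c\,s\sqrt M}{mL^{5/2}},$$

and $M\ge\min\{m/s,\ s/(12L)\}$ gives (16). □

**Remark 1.** If $\|Kx\|_\infty<\Delta/2$, the data $q(Kx)$ are equivalent to the $m$ bits that record whether $(Kx)_i\ge t_i$. For a random dither, the $t_i$ are independent and uniform on $[-\Delta/2,\Delta/2)$. Hence Theorem 1 with $\nu=0$, Theorem 2 and Theorem 4 also apply to one-bit measurements of signals that obey this peak bound.

## 6. Conclusions

We have determined how accurately an incomplete Fourier transform with the restricted isometry property can be inverted after dithered scalar quantization. For each fixed sparse signal, the optimal error has order $\Delta s\log(eN/s)/m$. For all sparse signals in a ball of radius $R\ge\Delta$, it has order $\Delta\min\{\sqrt{s/m},s^{3/2}/m\}$, up to powers of $\log(eNR/\Delta)$. For example, when $m=s^2$ and both $N$ and $R/\Delta$ are polynomial in $s$, these errors are $\Delta/s$ and $\Delta/\sqrt s$ up to logarithms.

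Both rates are attained by iteration (4), by every solution of the feasibility problem (2), and by every global minimizer of the envelope model (3) with sufficiently small parameters. Our analysis uses the rounded residual and does not cover the unmodified iteration of [5]. Whether that iteration reaches the same accuracy remains open, as do the exact logarithmic factors in the worst case.
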